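# Boosting-Based Model Reuse with Optimal Active Rectification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who labels $N$ instances with a pool of $K$ pre-trained models. Each model carries a reusability indicator with noise rate at most $\sigma$, and true indicator values can be requested from the providers. Under a weak learning condition with parameter $\gamma$, the MoreBoost.AR algorithm of Ding and Zhou (2020) comes close to the noise-free error with high probability, after a number of rounds of order $N^2\ln N/\gamma^4$ and up to $KN$ queries. We propose CertBoost, which attains the noise-free error bound on every run. In expectation it uses $O(\gamma^{-1}\ln(2+\gamma N))$ models and
$$O\big(N+\sigma(N+K)/\gamma\big)$$
queries. We prove matching lower bounds, which determine the query complexity of exact rectification up to an absolute constant, jointly in $N,K,\gamma$ and $\sigma>0$. For large datasets, we also show that $\sigma/\gamma$ is the level of excess error below which queries become necessary.

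## 1. Introduction

A pool of trained models can save a new user the cost of training, provided that she can tell which model to trust on which input. In the learnware paradigm (Zhou, 2016), this information comes from a specification submitted with each model. One kind of specification summarizes the training distribution (Wu et al., 2020). Another, proposed by Ding and Zhou (2020), is a reusability indicator, which declares for each instance whether the model is accurate there. Since an indicator is built from local data, it makes mistakes, and the user may ask its provider to correct individual values.

The main result of Ding and Zhou (2020, Theorem 5) shows that such corrections make boosting reliable. If reusable models have error at most $\bar\epsilon$, then MoreBoost.AR has error at most $\bar\epsilon+2\sigma_0$ with probability $1-\delta$, for a chosen tolerance $\sigma_0$. The cost is high, however. With the prescribed number of rounds and noise bounds of at least $1/N$, the algorithm asks every provider about every instance (Section 4.1). In this work we determine how many queries are really needed.

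| | MoreBoost.AR | CertBoost | Lower bound for exact rectification |
|---|---|---|---|
| Error bound | $\bar\epsilon+2\sigma_0$ w.p. $1-\delta$ | $\bar\epsilon$, always | |
| Rounds / selected models | order $N^2\ln N/\gamma^4$ rounds | $O(\gamma^{-1}\ln(2+\gamma N))$ | $\Omega(\min\{K,\gamma^{-1}\ln(2+\gamma N)\})$ |
| Queries | up to $KN$ | $O(N+\sigma(N+K)/\gamma)$ | $\Omega(N+\sigma(N+K)/\gamma)$ |

Table 1: Comparison of guarantees. The costs of CertBoost are expectations.

The paper proceeds as follows. Section 2 describes the protocol. Section 3 shows what boosting achieves without queries. Section 4 presents CertBoost, its guarantee (Theorem 2, our main result) and the lower bounds. Section 5 discusses related work. All proofs are in Appendix A.

We write $[n]=\{1,\dots,n\}$ and use $\mathbb I$ for the indicator function. Asymptotic notation hides only absolute constants.

## 2. The Model Reuse Protocol

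We follow the protocol of Ding and Zhou (2020). There are models $f_1,\dots,f_K$, an unlabeled dataset $\{x_1,\dots,x_N\}$ and an unknown labeling function $f^*$. Model $k$ has a true reusability indicator $h_k^*$, and we put $A_{ki}=h_k^*(x_i)\in\{0,1\}$. The matrix $A$ is fixed and unknown. Model $k$ *covers* instance $i$ if $A_{ki}=1$.

**Assumption 1 (Reusability)** *If $A_{ki}=1$, then $\Pr(f_k(x_i)\ne f^*(x_i))\le\bar\epsilon$.*

**Assumption 2 (Weak learning)** *For every distribution $D$ on $[N]$, some $k$ satisfies $\sum_iD(i)A_{ki}\ge\gamma>0$.*

By the minimax theorem, Assumption 2 gives a distribution $\pi$ on $[K]$, unknown to the learner, such that
$$\sum_k\pi_kA_{ki}\ge\gamma\qquad\text{for all }i\in[N].\tag{1}$$
In particular every instance is covered, so some $\min\{N,K\}$ models cover the dataset. We may therefore assume $\gamma\ge1/\min\{N,K\}$.

The learner sees the noisy indicator values $H_{ki}=h_k(x_i)$ for free. Model $k$ *claims* instance $i$ if $H_{ki}=1$.

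**Assumption 3 (Bernoulli noise)** *$H$ is obtained by flipping the entries of $A$ independently. The flip probabilities are unknown, may differ between entries, and are at most $\sigma\le1/2$.*

The analysis of Ding and Zhou uses independence across instances. We also use independence across models, except in Corollary 3, which assumes nothing about the noise.

The learner knows $\gamma$ and $\sigma$. A *query* reveals one entry of $A$. The error of a transductive classifier $F$ is
$$\epsilon_F=\frac1N\sum_i\Pr(F(x_i)\ne f^*(x_i)).$$
Here and in Assumption 1, the probability is over the models' predictions, which are independent of the indicator noise and of the learner's coins. Expectations $\mathbb E$ are over the latter two.

Our algorithms assign a model $\kappa(i)$ to each instance without looking at the predictions, and output $F(x_i)=f_{\kappa(i)}(x_i)$. Assumption 1 then gives
$$\epsilon_F\le\bar\epsilon+\frac1N\big|\{i:A_{\kappa(i),i}=0\}\big|.\tag{2}$$

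## 3. Model Reuse without Queries

We first ask when rectification can be skipped. Consider the greedy limit of MoreBoost with early stopping. In each round it selects the model that claims the most unassigned instances, and assigns those instances to it. It stops when no instance remains, when no model claims a $\gamma/8$ fraction of those remaining, or after $m_0=\lceil(8/\gamma)\ln(2+\gamma N)\rceil$ rounds. Leftover instances go to model 1.

**Theorem 1** *Under Assumptions 1–3, this procedure makes no queries and satisfies*
$$\mathbb E\,\epsilon_F\le\bar\epsilon+\frac{19\sigma}{\gamma}+\frac{1/\gamma+m_0\ln(K+1)}{N}.$$

On large datasets, excess error $O(\sigma/\gamma)$ is thus free. By comparison, the bound of Ding and Zhou (2020, Theorem 3) for unrectified boosting has excess $\sigma T$, with $T$ of order $\ln N/(\gamma-\sigma)^2$, under a condition on the realized indicator errors. Theorem 4 will show that going below the order $\sigma/\gamma$ takes $\Omega(N)$ queries.

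## 4. Rectifying Indicators Optimally

### 4.1. The Cost of Rectification

MoreBoost.AR begins by shrinking the error of every indicator to the level $\tilde\sigma=\sigma_0/T$. Suppose that $T\ge N^2$, that $\sigma_0\le1$, and that all noise bounds $\bar\sigma_k$ are at least $1/N$. Then $\tilde\sigma<72\bar\sigma_k/N$, so each stopping rule in Lines 7–11 of its RecSpec subroutine requires the unqueried weight to be at most $\tilde\sigma/2<1/N$. The initial weights are uniform, and hence all $KN$ entries are queried in the first round.

A cheaper plan is to verify only the claims of promising models. It faces three obstacles.

1. Estimating every model's coverage with high confidence, repeatedly as the dataset shrinks, costs extra logarithmic factors.
2. Instances that a model covers but fails to claim accumulate, and eventually dominate the unassigned set.
3. The noise is drawn only once. The unassigned set depends on it, so the noise rate on that set need not be $\sigma$.

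### 4.2. The Rectification Mechanism

CertBoost is given in Algorithm 1. It keeps a set $R$ of unassigned instances and a list of accepted models. Each acceptance is a boosting round. The parameter $\alpha\in[0,1)$ is the permitted excess error, and $\alpha=0$ gives exact rectification. The matrix $H$ is never overwritten.

---

**Algorithm 1** CertBoost

1. Set $\theta=\gamma/12$, $M=2(K+\sigma N)$, $R=[N]$ and $t=1$. Start with an empty list.
2. **While** $|R|>\max\{\alpha N,\ 4/\theta,\ 8t/M\}$, perform one of the following at random, and then increase $t$ by one.
   - *Trial of $k$*, with probability $1/M$ for each $k\in[K]$. If $k$ is unlisted, run Trial$(k,R)$. If it accepts, append $k$ to the list, assign the returned instances to $k$, and remove them from $R$.
   - *Audit*, with probability $\sigma N/M$. Draw $i$ uniformly from $R$. Take the first listed model $k$ not yet audited for $i$, if there is one, and query $A_{ki}$. If the answer is 1, assign $i$ to $k$ and remove it from $R$.
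   - *Idle*, with probability $1/2$.
3. **While** $|R|>\alpha N$, remove the smallest $i$ from $R$ and query models until one covers it. Try first the models that claim $i$, then the listed models in order, then all others. Assign $i$ to the model found.
4. Assign any remaining instances to model 1.

---

In Algorithm 2, to *check* an instance $i$ means to return 0 without a query if $H_{ki}=0$, and otherwise to query and return $A_{ki}$.

---

**Algorithm 2** Trial$(k,R)$

1. Let $n=|R|$ and draw $\tau$ uniformly from $[\theta/4,\theta/2]$. If $k$ claims fewer than $\tau n$ instances of $R$, **reject**.
2. Check a uniformly random instance of $R$, and set the credit $z$ to the result.
3. **While** $z>0$, make one of three moves, with probabilities proportional to $1$, $\theta$ and $1/n$ respectively.
   - *Sample:* check a uniformly random instance of $R$ and add the result to $z$.
   - *Decay:* decrease $z$ by one.
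   - *Scan:* check all of $R$. If at least $\tau n$ checks return 1, **accept** and return those instances. Otherwise **reject**.
4. **Reject.**

---

The design answers the three obstacles in turn. A poor model runs out of credit after $O(1)$ checks on average, while the checks spent on a good model are paid for by the instances it removes. Audits clear out instances that listed models failed to claim. Finally, one entry of $H$ affects the acceptance probability by only $O(1/n)$. Together with the stopping rule, this keeps the conditional probability of a false negative below $2\sigma$ for all unlisted models throughout the run.

**Theorem 2** *Under Assumptions 1–3, for every $\alpha\in[0,1)$, CertBoost has the following properties.*

1. *On every run, $\epsilon_F\le\bar\epsilon+\alpha$. If $\alpha=0$, every assignment has been confirmed by a query.*
2. *The expected number of queries is at most $8N+O(\sigma(N+K)/\gamma)$.*
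3. *The number of boosting rounds is always $O\big(\gamma^{-1}\ln(2+\min\{\gamma N,1/\alpha\})\big)$, where $1/0=\infty$. The expected number of models used by $F$ satisfies the same bound.*

The query bound has no logarithmic factor, and the pool size enters it only through $\sigma K$. For example, if $\sigma\le\gamma$ and $K\le N$, a constant number of queries per instance suffices.

If the indicators cannot be trusted at all, we can replace $H$ by independent fair bits. These satisfy Assumption 3 with $\sigma=1/2$.

**Corollary 3** *Under Assumptions 1 and 2 alone, parts 1 and 3 of Theorem 2 can be achieved with $O((N+K)/\gamma)$ expected queries.*

### 4.3. Optimality

The following query lower bounds apply to all randomized adaptive learners, including those that inspect and combine the models' predictions.

**Theorem 4** *There is an absolute constant $c>0$ for which the following holds. Let $0<\sigma\le1/2$ and $1/\min\{N,K\}\le\gamma\le1/2$. Suppose that a learner guarantees $\mathbb E\,\epsilon_F\le\bar\epsilon+\alpha$ for every $\bar\epsilon$ and every input satisfying Assumptions 1–3. Let $Q$ be its worst-case expected number of queries.*

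1. *If $\alpha\le c\min\{1,\sigma/\gamma\}$, then $Q=\Omega(N+\sigma N/\gamma)$.*
2. *If in addition $\alpha\le c/(\gamma N)$, then $Q=\Omega(N+\sigma(N+K)/\gamma)$.*

*Moreover, some matrix $A$ satisfying Assumption 2 needs $\Omega(\min\{K,\gamma^{-1}\ln(2+\gamma N)\})$ models to cover all instances.*

For exact rectification, CertBoost is therefore optimal in queries and in models simultaneously. When $K=O(N)$, its query bound stays optimal for all $\alpha\le c\min\{1,\sigma/\gamma\}$. If also $\sigma N\ge\ln(2+\gamma N)\ln(K+1)$, Theorem 1 shows that the query complexity drops to zero once $\alpha$ exceeds a constant multiple of $\sigma/\gamma$.

The hard inputs use error-free reusable models, with one exception. For the term $N$ at low noise we take $\bar\epsilon=1/2$, so that agreement between models reveals nothing.

## 5. Related Work

The protocol, the weak learning condition and the connection between model reuse and set cover are due to Ding and Zhou (2020). We know of no later improvement of their rectification guarantee. Fisch et al. (2026) study model routing with cheap and costly value estimates, using a Pandora's box formulation with a Gaussian signal model.

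Our count of boosting rounds is the classical greedy argument (Johnson, 1974; Lovász, 1975). Summing the first covering positions of the instances is the accounting used for min-sum set cover (Feige et al., 2004). Indyk et al. (2018) give sublinear set cover algorithms with adjacency-list access, which our protocol does not provide. Chen et al. (2023) and Mahabadi et al. (2024) use exact membership queries to estimate a quantity related to the cover size. The latter test a set on sampled elements before scanning it, and Algorithm 2 is a sequential relative of this test. Repeating such a test at every scale is the natural baseline for our problem. It costs $(N+K)/\gamma$ up to logarithmic factors, however small $\sigma$ is. Lindeboom et al. (2026) treat maximum coverage with exact queries, or with noise that is redrawn at each query.

Combining a free unreliable oracle with a costly exact one has been studied for clustering (Bateni et al., 2023; Friggstad et al., 2026) and for matroids (Eberle et al., 2024). The principle behind Lemma 6, that a stable transcript leaves the posterior close to the prior, comes from the use of differential privacy in adaptive data analysis (Dwork et al., 2015; Jung et al., 2020). Our contribution is a covering procedure that has this stability and also has optimal query cost.

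## 6. Conclusion

We showed that exact rectification of reusability indicators has query complexity $\Theta(N+\sigma(N+K)/\gamma)$, and that this can be attained with a worst-case optimal number of models. The study is theoretical, and the constants have not been optimized. Two questions remain open: the optimal dependence on $K$ when $K\gg N$ and $\alpha\gg1/(\gamma N)$, and whether the factor $\sigma$ can be kept when the noise is correlated across models.

## Appendix A. Proofs

Let $B_{ki}=A_{ki}H_{ki}$ mark the true claims, and let $V=H-B$ mark the false claims. A check returns an entry of $B$. The matrices $B$ and $V$ depend on disjoint sets of flips, so they are independent.

### A.1. Proof of Theorem 1

**Proof** We first bound the leftover instances. Let $Z=\{i:\sum_k\pi_kB_{ki}<\gamma/4\}$. By (1), an instance in $Z$ has lost more than three quarters of its covering $\pi$-mass to flips. Markov's inequality gives $\mathbb E|Z|\le4\sigma N/3$.

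If the unassigned set is nonempty and has size at least $2|Z|$, averaging over $\pi$ shows that some model claims a $\gamma/8$ fraction of it. After $m_0$ rounds, at most $Ne^{-\gamma m_0/8}\le1/\gamma$ instances remain. The expected number of leftover instances is therefore at most $8\sigma N/3+1/\gamma$.

Next fix a sequence $s$ of at most $m_0$ distinct models. Process them in order, reading each model's entries of $H$ on the unassigned instances and assigning those it claims. Let $Y_s$ be the number of entries read, and let $X_s$ be the number of false claims among them. Given the earlier reads, each entry is a false claim with probability at most $\sigma$. Since $1+(e-1)\sigma\le e^{2\sigma}$, we obtain $\mathbb E\exp(X_s-2\sigma Y_s)\le1$. There are at most $(K+1)^{m_0}$ sequences, so Jensen's inequality gives
$$\mathbb E\max_s(X_s-2\sigma Y_s)\le m_0\ln(K+1).$$

For the sequence actually selected, at least a $\gamma/8$ fraction of the reads lead to assignments, so $Y_s\le8N/\gamma$. Its expected number of false claims is thus at most $16\sigma N/\gamma+m_0\ln(K+1)$. Adding the leftover instances and applying (2) proves the theorem. ∎

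### A.2. Proof of Theorem 2

We start with a single trial. Fix $H$, a model $k$ and a set $R$ of size $n\ge4/\theta$, and put
$$d=\frac1n\sum_{i\in R}B_{ki},\qquad\varphi=\frac1n\sum_{i\in R}V_{ki}.$$

**Lemma 5** *The acceptance probability of Trial$(k,R)$ is a function $a_n(d)$ of $n$ and $d$ alone. This function is nondecreasing and 2-Lipschitz in $d$, vanishes for $d\le\theta/4$, and satisfies $a_n(d)\ge d-\theta$. The expected number of queries is at most*
$$9\varphi+7n(d+\varphi)\,a_n(d).$$

**Proof** Acceptance requires $\tau\le d$, and in that case Line 1 does not reject. Hence $a_n(d)=\Pr(\tau\le d)\,y$, where $y$ is the probability that Lines 2–3 reach a scan.

Let $u$ be the probability of reaching a scan from credit 1, so that $y=du$. The credit falls by one at a time, so the probability of exhausting credit 2 is $(1-u)^2$. Conditioning on the first move gives
$$(1+\theta+1/n)(1-u)=d(1-u)^2+(1-d)(1-u)+\theta.$$
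This simplifies to $(du+1/n)(1-u)=\theta u$. Multiplying by $d$ and rearranging yields
$$d=y+\theta\,\frac{ny}{1+ny}.\tag{3}$$

The right side has derivative at least 1 in $y\ge0$. Thus $y$ is a nondecreasing 1-Lipschitz function of $d$, and $y\ge d-\theta$. Moreover,
$$d\le\theta/2\ \Rightarrow\ ny\le1,\qquad\quad d\ge\theta/4\ \Rightarrow\ ny\ge1/5.\tag{4}$$
The first implication is immediate from (3). The second follows from $d\le y+\theta ny\le\frac54\theta ny$, which uses $\theta n\ge4$.

The factor $\Pr(\tau\le d)$ varies only on $[\theta/4,\theta/2]$. There its slope is $4/\theta$, and $y\le1/n$. So the Lipschitz constant of $a_n$ is at most $1+4/(\theta n)\le2$. For $d\ge\theta$ we have $a_n(d)=y\ge d-\theta$, and for $d<\theta$ this inequality is trivial.

It remains to count queries. Each move is $n$ times as likely to be a sample as a scan, and there is at most one scan. If Line 1 is passed, the expected number of samples is therefore $ny$. A random check needs a query with probability $d+\varphi$, and a scan needs $n(d+\varphi)$ queries. Given $\tau\le d+\varphi$, the expected cost is thus $(d+\varphi)(1+2ny)$.

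If $\tau\le d$, then (4) bounds this by $7ny(d+\varphi)$. This case contributes at most $7n(d+\varphi)a_n(d)$.

If $d<\tau\le d+\varphi$, then $d\le\theta/2$ and the cost is at most $3(d+\varphi)$. This case has probability at most $\min\{1,4\varphi/\theta\}$, so it contributes at most $3\varphi+3(\theta/2)(4\varphi/\theta)=9\varphi$. ∎

A *step* is an iteration of Line 2 of Algorithm 1. Let $S$ be the number of steps, which is less than $MN/8$. Let $R_t$ be the unassigned set before step $t$, let $n_t=|R_t|$, and let $d_{k,t}$ be the value of $d$ for $(k,R_t)$.

For the analysis, we record each step as one of three outcomes:

- "$k$ was accepted", together with the returned set;
- "instance $i$ was drawn for an audit";
- "null", in every other case.

The *record* does not show which models were tried and rejected. Since $A$ is fixed, it determines $R$, the list, the progress of the audits and whether the loop continues. By Lemma 5, its law given $H$ depends only on $B$. Consequently,
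$$V\text{ is independent of the pair }(B,\text{ record}).\tag{5}$$
The record does depend on $B$, but the next lemma limits what it reveals.

**Lemma 6** *Let $\omega$ be a record of the first $t\ge0$ steps that has positive probability. Let $k$ be unlisted after $\omega$, and let $A_{ki}=1$. Then*
$$\Pr(B_{ki}=0\mid\omega)\le\rho:=\frac{2\sigma}{1+\sigma}\le\min\Big\{2\sigma,\frac23\Big\}.$$
*The same bound holds if we also condition on step $t+1$ accepting $k$.*

**Proof** Fix all other entries of $B$, and compare the likelihood of $\omega$ under $B_{ki}=0$ with that under $B_{ki}=1$. Each likelihood is a product over steps. The factors for audits and for acceptances of other models are the same in both. A null step $s\le t$ has the factor
$$1-\frac{\sigma N}M-\frac1M\sum_{k'\text{ unlisted}}a_{n_s}(d_{k',s})\ \ge\ \frac12.$$
By Lemma 5, changing $B_{ki}$ changes this factor by at most $2/(Mn_s)$. Since step $t$ was executed, $n_s\ge n_t>8t/M$. Each ratio of factors is therefore at most $1+1/(2t)$, and the likelihood ratio is at most $e^{1/2}<2$. For $t=0$ it equals 1.

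The prior odds of $B_{ki}=0$ are at most $\sigma/(1-\sigma)$. The posterior odds are then at most $2\sigma/(1-\sigma)$, which corresponds to probability $\rho$. Averaging over the other entries proves the first claim.

An acceptance of $k$ at step $t+1$ adds the factor $a_{n_{t+1}}(d_{k,t+1})/M$. This factor is nondecreasing in $B_{ki}$, so it cannot raise the odds. ∎

Let $k_1,\dots,k_m$ be the final list, and let $n^{(j)}$ be the size of $R$ just before $k_j$ is accepted. That acceptance removes at least $\theta n^{(j)}/4$ instances, so
$$\sum_{j=1}^m n^{(j)}\le4N/\theta.\tag{6}$$

If some listed model covers $i$, let $j(i)$ be the position of the first one. Call $i$ *missed* if $j(i)$ is defined and $k_{j(i)}$ does not claim $i$. Put
$$W=\sum_{i\text{ missed}}j(i).$$

**Lemma 7** *$\mathbb EW\le8\sigma N/\theta$.*

**Proof** During Line 2, an instance can be removed only by a listed model that covers it. If $j(i)\ge j$, then $i$ is still in $R$ just before the $j$-th acceptance. By (6), the sum of $j(i)$ over all instances for which it is defined is at most $4N/\theta$.

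Now condition on the record before a step and on that step accepting $k$. This determines the position of $k$ in the list and the instances for which $k$ is the first covering model. By Lemma 6, each of them is missed with conditional probability at most $2\sigma$. Summing over steps and models gives $\mathbb EW\le2\sigma\,\mathbb E\sum_ij(i)\le8\sigma N/\theta$. ∎

**Lemma 8** *$\mathbb ES\le17M/\theta$.*

**Proof** Let $J_t$ consist of the instances of $R_t$ that are covered by a model listed before step $t$. All of them are missed. Call step $t$ *crowded* if $|J_t|>n_t/2$. This is determined by the preceding record. Let $S_1$ count the crowded steps and $S_2$ the others.

An audit of an instance $i\in J_t$ advances it by one position in the list, and removes it on reaching position $j(i)$. So there are at most $W$ such audits. A crowded step performs one with probability at least $\sigma N/(2M)$. For $\sigma>0$, Lemma 7 gives $\mathbb ES_1\le16M/\theta$. For $\sigma=0$, no instance is missed and $S_1=0$.

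Consider an uncrowded step $t$ with preceding record $\omega$. The instances in $R_t\setminus J_t$ are covered only by unlisted models. By (1) and Lemma 6,
$$\sum_{k\text{ unlisted}}\pi_k\,\mathbb E[d_{k,t}\mid\omega]\ \ge\ (1-\rho)\frac\gamma2\ \ge\ \frac\gamma6=2\theta.$$
Since $a_n(d)\ge d-\theta$, the expected increase in the total $\pi$-mass of the list at this step is
$$\frac1M\sum_{k\text{ unlisted}}\pi_k\,\mathbb E[a_{n_t}(d_{k,t})\mid\omega]\ \ge\ \frac\theta M.$$
This mass never decreases and never exceeds 1. Hence $\mathbb ES_2\le M/\theta$. ∎

We can now prove Theorem 2.

**Proof** *Error.* Every assignment in Lines 2 and 3 is confirmed by a query. Line 3 always succeeds, because every instance is covered. At most $\alpha N$ instances reach Line 4, so (2) gives part 1.

*Models.* If $m\ge1$, then
$$\max\{\alpha N,4/\theta\}<n^{(m)}\le N(1-\theta/4)^{m-1}.$$
Thus $m\le1+(4/\theta)\ln\min\{1/\alpha,\theta N/4\}$.

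Let $R'$ be the set $R$ at the end of Line 2 if its size exceeds $\alpha N$, and let $R'$ be empty otherwise. The stopping rule and Lemma 8 give
$$\mathbb E|R'|\le\frac4\theta+\frac{8(\mathbb ES+1)}M\le\frac{141}\theta.\tag{7}$$
At most $m+|R'|+1$ models are used, which proves part 3.

*Queries in trials.* Apply Lemma 5 at each step, and use (5) to replace $\varphi$ by its conditional mean, which is at most $\sigma$. The terms $9\varphi$ contribute at most
$$9\sigma\frac KM\,\mathbb ES\le\frac{153\sigma K}\theta.$$
An acceptance removes exactly $nd$ instances. By (6), the terms $7n(d+\varphi)a_n(d)$ therefore contribute at most
$$7N+7\sigma\,\mathbb E\sum_jn^{(j)}\le7N+\frac{28\sigma N}\theta.$$

*Queries in audits.* Their expected number is at most $(\sigma N/M)\,\mathbb ES\le17\sigma N/\theta$.

*Queries in Line 3.* At most $N$ of these return 1. By (5), the queries to false claims number at most $\sigma K\,\mathbb E|R'|$ in expectation. Further unsuccessful queries for an instance $i$ occur only if $B_{ki}=0$ for all $k$. There are two cases.

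If a listed model covers $i$, then $i$ is missed and needs at most $j(i)$ further queries. These total at most $W$.

Otherwise, let $k$ be the smallest index of a model covering $i$. This model is unlisted. By Lemma 6 applied to the complete record, $B_{ki}=0$ has conditional probability at most $2\sigma$. The further queries for $i$ thus cost at most $2\sigma K$ in expectation.

By (7) and Lemma 7, Line 3 costs at most
$$N+3\sigma K\,\mathbb E|R'|+\mathbb EW\le N+\frac{423\sigma K+8\sigma N}\theta.$$

Altogether, the expected number of queries is at most $8N+(53\sigma N+576\sigma K)/\theta$. Since $\theta=\gamma/12$, part 2 follows. ∎

### A.3. Proof of Theorem 4

We use two random problems with a single instance. In both, a model that covers the instance always claims it, and every other participating model claims it independently with probability $\sigma$. Models that do not participate neither cover nor claim it. We may assume that a learner never repeats a query.

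In the **first problem**, $s$ models participate. The true label $J$ is uniform on $[s]$, model $k$ predicts $k$, and only model $J$ covers the instance. Assumption 1 holds with $\bar\epsilon=0$.

**Lemma 9** *Let $\mu=\sigma(s-1)\ge1$. A learner for the first problem with error probability $\xi$ makes at least $\mu/2-\mu\sqrt{2\xi}$ queries in expectation.*

**Proof** There are $Z+1$ claiming models, where $Z\sim\mathrm{Bin}(s-1,\sigma)$. Given $H$, the index $J$ is uniform among them.

Fix $H$ and the learner's coins. Simulate the learner with all answers equal to 0, until it halts or has queried every claiming model. Order the claiming models as follows: first those queried, in query order; then the output label, if it is an unqueried claiming model; then the rest. Let $P$ be the number of models that precede $J$. The order is independent of $J$ given $H$, so $\mathbb EP=\mathbb EZ/2=\mu/2$.

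The real run agrees with the simulation until $J$ is queried. If the learner is correct, it has therefore made at least $P$ queries. Hence its number of queries is always at least $P-Z\,\mathbb I[\text{error}]$. The claim follows from the Cauchy–Schwarz inequality and $\mathbb EZ^2\le\mu+\mu^2\le2\mu^2$. ∎

In the **second problem**, $r\ge2$ models participate. The set of covering models is a uniform singleton of $[r]$ or a uniform pair, each with probability $1/2$. Let $\Gamma$ be this set, with a dummy index $0$ added in the singleton case, so that $|\Gamma|=2$. Labels are residues modulo $K+1$, and the true label $Y$ is uniform. Draw $w$ uniformly from $\Gamma$, and let model $k$ predict $Y+k-w$. A covering model is correct with probability $1/2$, so Assumption 1 holds with $\bar\epsilon=1/2$.

**Lemma 10** *Let $0<\mu=\sigma(r-1)\le1$. A learner for the second problem with error probability $1/2+\xi$ makes at least $1/8-8\xi/\mu$ queries in expectation.*

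**Proof** The predictions reveal only $Y-w$, which is uniform and independent of $(A,H,w)$. Write the output as $Y-w+\hat k$. It is correct exactly when $\hat k=w$. Given $A$, the indices $\hat k$ and $w$ are independent. Hence $\xi=\frac12\Pr(\hat k\notin\Gamma)$.

Exactly two models claim the instance with probability at least $\frac12(1-\sigma)^{r-2}\ge\frac18$, since $1-\sigma\ge4^{-\sigma}$ on $[0,1/2]$. Given that these are $j$ and $j'$, the covering sets $\{j,j'\}$, $\{j\}$ and $\{j'\}$ have posterior probabilities in the ratio $2:\mu:\mu$. Every fixed index, including 0, then lies outside $\Gamma$ with probability at least $\mu/(2+2\mu)\ge\mu/4$.

Let $q$ be the expected number of queries. With probability at least $1/8-q$, there are exactly two claims and the learner makes no query. This event, and $\hat k$ on it, are determined by $H$, $Y-w$ and the coins. Therefore $\xi\ge(1/8-q)\mu/8$. ∎

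We now prove Theorem 4.

**Proof** Let $r=\lfloor1/\gamma\rfloor$. Then $2\le r\le\min\{N,K\}$ and $r-1\ge1/(3\gamma)$. Any dataset covered by $r$ models satisfies Assumption 2.

When instances are drawn independently, a learner for the dataset induces a learner for each instance, by simulating the others. The bounds in Lemmas 9 and 10 are convex and decreasing in $\xi$. They therefore also hold for the average number of queries per instance, with $\xi$ replaced by any upper bound on its average.

*Part 1.* Put $\mu=\sigma(r-1)\ge\sigma/(3\gamma)$ and take $c=1/384$.

If $\mu\ge1$, use $N$ independent copies of the first problem with $s=r$. Since $\alpha\le1/32$, we get $Q\ge N\mu/4$.

If $\mu<1$, use $N$ independent copies of the second problem. Since $\alpha\le\mu/128$, we get $Q\ge N/16$.

In both cases, $Q\ge N(1+\mu)/32\ge(N+\sigma N/\gamma)/96$.

*Part 2.* If $\sigma(K-1)<1$, then $\sigma K/\gamma\le2/\gamma\le2N$, and part 1 suffices.

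Otherwise, take $r-1$ independent copies of the first problem with $s=K$. Give every other instance the label 1, and let model 1 cover it. At most $r$ models cover the dataset. The average error on the $r-1$ copies is at most $\alpha N/(r-1)\le3c\le1/32$. Lemma 9 gives
$$Q\ge(r-1)\,\sigma(K-1)/4=\Omega(\sigma K/\gamma).$$
Combining this with part 1 proves part 2.

*Number of models.* Let $g=\lfloor1/(2\gamma)\rfloor\ge1/(4\gamma)$. Let $b$ be the largest integer with $2bg\le K$ and $g\binom{2b}b\le N$. Since $2g\le\min\{N,K\}$, we have $b\ge1$.

Form $g$ disjoint groups of $2b$ models. For each group and each of its $b$-element subsets, create an instance covered by exactly that subset. Pad with duplicate instances and with models that cover nothing. The uniform distribution on the $2bg$ grouped models gives every instance mass $1/(2g)\ge\gamma$, so Assumption 2 holds.

A cover must contain at least $b+1$ models of each group, since otherwise it avoids some $b$-element subset. By the maximality of $b$, either $(b+1)g>K/2$ or $4^{b+1}>N/g\ge2\gamma N$. As $\gamma N\ge1$, in both cases $(b+1)g=\Omega(\min\{K,\gamma^{-1}\ln(2+\gamma N)\})$. ∎
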